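# MINIMAX BLACK-BOX IMPORTANCE SAMPLING FOR VaR AND CVaR ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A black-box Importance Sampling (IS) scheme fixes its change of measure without examining the loss. This paper asks which such scheme is best, and answers exactly for elliptical inputs. At every tail level below 1/2 and in every dimension, an explicit radial transformation minimizes the worst-case variance of Value at Risk estimation, relative to naive simulation, among all changes of measure. The classes of losses covered include convex functions and ReLU networks. We also solve the corresponding second-moment problem for Conditional Value at Risk, for homogeneous losses under a mild radial condition and for all convex losses of a normal vector. For non-elliptical densities with smooth, convex, homothetic level sets and Weibull-type tails, we find the sharp asymptotic minimax value. It is proportional to the centro-affine surface area of the level sets.

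## 1 INTRODUCTION

The Value at Risk (VaR) and Conditional Value at Risk (CVaR) of a loss $L(X)$ at level $\beta$ depend on an event that naive simulation sees once in $1/\beta$ samples. IS makes this event more frequent. The resulting asymptotic variances are governed by second moments of the likelihood ratio over the event (Glynn 1996; Sun and Hong 2010). These moments are usually made small by designing the sampler for the loss at hand, as Glasserman et al. (2000, 2002) do for portfolios with normal and $t$ risk factors.

Deo and Murthy (2021a, 2021b) showed that this design step can be avoided. They pass samples of $X$ through a map that uses only the growth rate of the loss. The ratio of their variance to the naive variance is $o(\beta^{1-\varepsilon})$ for every $\varepsilon>0$. Earlier samplers that ignore the shape of the rare set include the radial method of Harbitz (1986) and the universal distributions of Bucklew et al. (2004). A guarantee on the logarithmic scale, however, cannot rank samplers whose variances differ by a factor $\beta^{-o(1)}$, and it says nothing at a given $\beta$.

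This paper determines the best change of measure for a user who does not know the loss. Worst-case design has been studied for given collections of expectations (Beh and Morio 2026) and for the logarithm of the required sample size (Cérou et al. 2022). For a *weighted* collection of integrands, the optimal density ratio is proportional to their root mean square (Hesterberg 1988). The difficulty here is to find the least favourable weighting on a nonparametric class of losses.

For elliptical inputs, we show that one loss is the hardest for all monotone radial samplers at once. Its tail event is a half-space when losses are convex, and a circular cone in general. This gives the unique minimax sampler and its value as one-dimensional integrals (Theorem 1). A local form of the argument gives sharp constants without elliptical symmetry (Theorem 2). We know of no earlier exact solution for these classes.

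The idea of comparing a convex set with a half-space through spherical isoperimetry is due to Landau and Shepp (1970), who studied dilations. We use a monotone-ratio form of this comparison, which covers non-convex sets and the excess losses that enter CVaR.

**Notation:** Throughout, $d\ge2$, $k=d-1$, $0<\beta<1/2$ and $t=\log(1/\beta)$. We write $|x|$ for the Euclidean norm, $\Phi=1-\bar\Phi$ for the standard normal c.d.f., and $\Gamma_j$ for a gamma variable with shape $j$ and unit scale. The normalized area of a cap of angular radius $\psi$ on the unit sphere in $\mathbb R^d$ is $S(\psi)$. A loss is *homogeneous of degree* $\rho>0$ if $L(cx)=c^\rho L(x)$ for $c>0$. We set $0\cdot\infty=0$.

## 2 PROBLEM DESCRIPTION

Let $P$ be the law of $X\in\mathbb R^d$. For a continuous loss $L$, let
$$v_\beta=\inf\{u:P(L>u)\le\beta\},\qquad C_\beta=v_\beta+\beta^{-1}E(L-v_\beta)^+ .$$
We consider only losses with no atom at $v_\beta$, so the tail event $A=\{L>v_\beta\}$ has probability $\beta$. Put $G_v=\mathbf 1_A$ and $G_c=(L-v_\beta)^+$. Statements about CVaR assume $EG_c^2<\infty$.

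**Assumption 1.** $X=R\Theta$, where $\Theta$ is uniform on the unit sphere, and $R$ is independent of $\Theta$ with a positive density $f$ on $(0,\infty)$.

An affine change of variables puts any elliptical law with a positive density in this form. Define $z_\beta>0$ by $P(X_1>z_\beta)=\beta$, and fix a *margin* $a\in(0,z_\beta]$.

**Assumption 2.** The set $\{L\le v_\beta\}$ is star-shaped about every point of the ball $\{|y|\le a\}$. Equivalently,
$$x\in A,\quad |y|\le a,\quad c\ge0\quad\Longrightarrow\quad x+c(x-y)\in A. \tag{1}$$

Let $\mathcal L_a$ be the class of these losses. It contains two familiar families.

*Convex and quasi-convex losses* belong to it with $a=z_\beta$. Indeed, $A$ is then a union of open half-spaces of probability at most $\beta$. Its convex complement therefore contains the ball of radius $z_\beta$.

*Continuous piecewise affine losses*, such as ReLU networks, belong to it when $a\le(v_\beta-b)/\mathrm{Lip}(L)$, where $b$ bounds the intercepts of the pieces from above. Here $(L(cx)-b)/c$ is nondecreasing in $c$, so for $x\in A$,
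$$L(x+c(x-y))\ge b+(1+c)(L(x)-b)-ca\,\mathrm{Lip}(L)>v_\beta .$$
The same calculation, with $b=0$, covers Lipschitz losses that are homogeneous of degree one. A lower bound on $v_\beta$ exceeding $b$ is thus enough to choose a margin.

**The minimax criterion.** For a sampling law $Q$, let $1/w$ be the density of its absolutely continuous part with respect to $P$. Define
$$M_v(Q,L)=\frac{E[wG_v^2]}{EG_v^2},\qquad M_c(Q,L)=\frac{E[wG_c^2]}{EG_c^2},$$
with expectations under $P$. Both are infinite if $Q$ misses a part of $A$ of positive probability. In the central limit theorems of Sun and Hong (2010), the IS and naive variances satisfy
$$\frac{\sigma^2_{is,v}}{\sigma_v^2}=\frac{M_v-\beta}{1-\beta},\qquad
\frac{\sigma^2_{is,c}}{\sigma_c^2}=\frac{M_c-\beta'}{1-\beta'},\qquad \beta'=\frac{(EG_c)^2}{EG_c^2}\le\beta .$$
Minimizing the worst-case $M_v$ is therefore the same as minimizing the worst-case VaR variance ratio. When $M_c\le1$, the CVaR variance ratio lies in $[M_c-\beta,M_c]$.

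For joint estimation, let $M_\lambda=(1-\lambda)M_v+\lambda M_c$ with $\lambda\in[0,1]$. We seek the law $Q$ that minimizes $\sup_L M_\lambda(Q,L)$.

## 3 THE PROPOSED IS ALGORITHM

The sampler is built from a reference loss. For a unit vector $u$, let
$$\ell_u(x)=\Big[\big(\cos\gamma\;u\cdot x-\sin\gamma\;|x-(u\cdot x)u|\big)^+\Big]^\rho .$$
The expression in parentheses equals $|x|\cos(\angle(x,u)+\gamma)$. Hence
$$p_0(r):=P\big(\ell_u(r\Theta)>a^\rho\big)=S(\psi_0(r)),\qquad
\psi_0(r)=\big(\arccos(\min\{1,a/r\})-\gamma\big)^+ . \tag{2}$$
Choose $\gamma\in[0,\pi/2)$ so that
$$Ep_0(R)=\beta . \tag{3}$$
The left side is at least $\beta$ at $\gamma=0$ and decreases continuously and strictly to zero, so $\gamma$ is unique. It vanishes exactly when $a=z_\beta$.

The VaR of $\ell_u$ is $a^\rho$, and its tail event is a circular cone at distance $r_0=a/\cos\gamma$ from the origin. The expression in parentheses is 1-Lipschitz and homogeneous of degree one, so $\ell_u\in\mathcal L_a$.

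With $G_v$ and $G_c$ computed for $\ell_u$, define
$$m_v(r)=\frac{E[G_v(r\Theta)^2]}{EG_v^2}=\frac{p_0(r)}\beta,\qquad
m_c(r)=\frac{E[G_c(r\Theta)^2]}{EG_c^2},\qquad m=(1-\lambda)m_v+\lambda m_c .$$
These functions are nondecreasing and do not depend on $u$. They are one-dimensional integrals, since $\angle(\Theta,u)$ has density proportional to $\sin^{d-2}$. The proposed law $Q^*$ is given by
$$\frac{dQ^*}{dP}(x)=\frac{\sqrt{m(|x|)}}{E\sqrt{m(R)}} . \tag{4}$$

> **Algorithm 1: Minimax IS for VaR and CVaR**
>
> **Input:** $\beta,a,\rho,\lambda$, a fraction $\varepsilon\in[0,1)$, and independent copies $X^{(1)},\dots,X^{(n)}$ of $X$.
>
> **1. Tabulate the radial law.** Solve (3) and set $q(r)=(1-\varepsilon)\sqrt{m(r)}/E\sqrt{m(R)}+\varepsilon$. Let $F$ and $F_*$ be the c.d.f.s of the densities $f$ and $qf$.
>
> **2. Transform and weight the samples.** Set $Z_i=T(X^{(i)})$ and $w_i=1/q(|Z_i|)$, where $T(x)=F_*^{-1}(F(|x|))\,x/|x|$.
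>
> **3. Return the estimates.**
> $$\hat v=\inf\Big\{u:\frac1n\sum_i w_i\mathbf 1\{L(Z_i)>u\}\le\beta\Big\},\qquad
> \hat C=\hat v+\frac1{n\beta}\sum_i w_i\,(L(Z_i)-\hat v)^+ .$$

With $\varepsilon=0$, the samples have law $Q^*$. A positive $\varepsilon$ gives a defensive mixture (Hesterberg 1995). Its weights are at most $1/\varepsilon$, so they meet the moment conditions of the central limit theorems. The mixture increases $M_\lambda$ by at most a factor $1/(1-\varepsilon)$.

## 4 VARIANCE REDUCTION GUARANTEES FOR ALGORITHM 1

We treat three settings under Assumption 1.

- **(a)** $\mathcal L=\mathcal L_a$ and $\lambda=0$. The density $f$ is arbitrary.
- **(b)** $\mathcal L$ consists of the members of $\mathcal L_a$ that are homogeneous of degree $\rho$. The function $y\mapsto\log f(e^y)$ is concave, $ER^{2\rho}<\infty$, and $\lambda\in[0,1]$.
- **(c)** $\mathcal L$ consists of all convex losses. The vector $X$ is standard normal, $a=z_\beta$, $\rho=1$, and $\lambda\in[0,1]$.

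The concavity condition in (b) holds for normal and $t$ laws, and for densities proportional to $e^{-|x|^\alpha}$ with any $\alpha>0$. Our first result shows that no loss in $\mathcal L$ places its risk closer to the origin than $\ell_u$ does.

**Proposition 1.** *Let $w:(0,\infty)\to[0,\infty]$ be nonincreasing and let $L\in\mathcal L$. In all three settings,*
$$\frac{E[w(R)G_v^2]}{EG_v^2}\le E[w(R)m_v(R)]. \tag{5}$$
*In settings (b) and (c), also*
$$\frac{E[w(R)G_c^2]}{EG_c^2}\le E[w(R)m_c(R)]. \tag{6}$$
*Both are equalities for $L=\ell_u$.*

**Theorem 1.** *In each of the settings (a)–(c), for every $d\ge2$ and $\beta<1/2$,*
$$\min_Q\ \sup_{L\in\mathcal L}M_\lambda(Q,L)=M^*_\lambda:=\Big(E\sqrt{m(R)}\Big)^2 .$$
*The minimum is over all probability laws on $\mathbb R^d$, and $Q^*$ is the unique minimizer.*

The conclusion also holds for any subclass containing all the $\ell_u$. In particular, taking $a=z_\beta$ in (a) solves the VaR problem for convex losses under Assumption 1. We do not claim (6) for non-homogeneous convex losses outside the normal case.

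Proposition 1 also gives the exact worst case of simpler samplers. In setting (b), the dilation $x\mapsto cx$ with $c>1$ has the nonincreasing weight $cf(r)/f(r/c)$. Its worst loss is therefore $\ell_u$, and the minimax $c$ can be computed without evaluating $L$.

**Beyond elliptical inputs.** Let $K$ be a convex body with the origin in its interior. Suppose that $\partial K$ is $C^\infty$, with positive Gauss curvature $\kappa$ and outer unit normal $\nu$. The gauge and the centro-affine surface area of $K$ are
$$g(x)=\inf\{c>0:x\in cK\},\qquad \Omega(K)=\int_{\partial K}\kappa(x)^{1/2}\,(x\cdot\nu(x))^{-k/2}\,d\mathcal H^k(x).$$

**Theorem 2.** *Let $X$ have density proportional to $\exp(-g(x)^\alpha)$, with $\alpha>0$. As $\beta\to0$,*
$$\inf_Q\ \sup_L M(Q,L)\ \sim\ \frac{\Gamma(1+j/2)^2}{\Gamma(1+j)}\;\Omega(K)\left(\frac{\alpha\log(1/\beta)}{2\pi}\right)^{(d-1)/2}\beta .$$
*For $M=M_v$, the supremum is over quasi-convex losses and $j=(d-1)/2$. For $M=M_c$, it is over quasi-convex losses homogeneous of a fixed degree $\rho$, and $j=(d+3)/2$.*

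Since the right side is of larger order than $\beta$, the minimax variance ratios have the same asymptotics. For origin-symmetric $K$, the quantity $\Omega(K)$ is at most the area of the unit sphere, with equality only for ellipsoids (Lutwak 1996). Among these symmetric inputs with a given $\alpha$, the elliptical ones are therefore the hardest for a black-box sampler.

## 5 EXAMPLES

We evaluate the VaR bound analytically. The quantity
$$M_0^*/\beta=\Big(E\sqrt{p_0(R)}\,\big/\,Ep_0(R)\Big)^2$$
is one plus the minimax relative variance for estimating $P(A)$.

### 5.1 Convex losses of three risk factors

For $d=3$, the coordinate $\Theta_1$ is uniform on $[-1,1]$. The minimax densities for VaR and for CVaR (with $\rho=1$) are then proportional to
$$f_X(x)\sqrt{\frac{(|x|-z_\beta)^+}{|x|}}\qquad\text{and}\qquad f_X(x)\sqrt{\frac{[(|x|-z_\beta)^+]^3}{|x|}} ,$$
where $f_X$ is the density of $X$. For a $t$ law with $n_0$ degrees of freedom, the law of $z_\beta/R$ given $R>z_\beta$ tends to $\mathrm{Beta}(n_0,1)$. Hence $M_0^*/\beta\to2[n_0(n_0+1)B(n_0,3/2)]^2$, which is about $6.69$ for $n_0=3$. For a normal law, Theorem 2 gives $M_0^*/\beta\sim\pi t$.

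In comparison, the map of Deo and Murthy (2021b), with $\rho=1$ and a fixed hyperparameter $h$, lengthens vectors by at most a factor $h\log t$. For a normal input and any convex loss, Cauchy–Schwarz shows that its law $Q$ has
$$\frac{M_v}{\beta}\ge\frac1{Q(A)}\ge\frac1{P(R>z_\beta/(h\log t))}=\exp\frac{(1+o(1))\,t}{(h\log t)^2}.$$

### 5.2 Non-convex losses

Let $f_X\propto e^{-|x|^\alpha}$. Fix $\gamma>0$ and determine $a$ from (3). Given $R>r_0$, the variable $\alpha r_0^\alpha(R/r_0-1)$ converges, with all moments, to $\Gamma_1$. The function $\psi_0$ is concave on $[r_0,\infty)$, with $r_0\psi_0'(r_0+)=\cot\gamma$. Also $S(\psi)\le c_d\psi^k$, with asymptotic equality at zero, where $c_d=\Gamma(d/2)/[2\sqrt\pi\,\Gamma((d+1)/2)]$. Substituting in (2) and (3) gives $r_0^\alpha\sim t$, $a/z_\beta\to\cos\gamma$, and
$$\frac{M_0^*}{\beta}\sim\frac{\Gamma(1+k/2)^2}{c_d\,(k!)^2}\,(\alpha t\tan\gamma)^{d-1}.$$
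Reducing the margin by any fixed proportion thus doubles the power of $t$.

### 5.3 Many risk factors

Let $X$ be standard normal, take $a=z_\beta$, and let $d\to\infty$ with $2t/d\to b\in(0,\infty)$. For $\psi\le\pi/2$ we have $c_d\sin^k\psi\le S(\psi)\le\sin^k\psi$. Laplace's method for the density of $R^2/d$ gives
$$\frac1d\log M_0^*\to\frac b2+\max_{y>b}\Big\{1-y+\tfrac12\log\big(y(y-b)\big)\Big\}.$$
The maximizer is $y=(1+b+\sqrt{1+b^2})/2$, so
$$M_0^*=\beta^{\,e(b)+o(1)},\qquad e(b)=\frac1b\Big(\sqrt{1+b^2}-1-\log\frac{1+\sqrt{1+b^2}}2\Big)<1 .$$
In this regime, no single change of measure is logarithmically efficient for all convex losses. At $d\sim\log(1/\beta)$, the best exponent is $e(2)\approx0.377$.

## 6 PROOF OF THEOREM 1

We repeatedly use the following *crossing rule*. Suppose that $p$ and $\tilde p$ are probability densities on the line, with $p\le\tilde p$ to the left of some point and $p\ge\tilde p$ to its right. Then the c.d.f. of $p$ lies below that of $\tilde p$, so $\int wp\le\int w\tilde p$ for every nonincreasing $w\ge0$. The rule applies, in particular, when $p/\tilde p$ is nondecreasing.

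We also use two classical inequalities.

- *Spherical isoperimetry* (Lévy and Schmidt; see Figiel et al. 1977). If a Borel subset of the sphere has normalized area $S(\psi)>0$, then its angular $\Delta$-neighbourhood has normalized area at least $S(\min\{\pi,\psi+\Delta\})$.
- *Ehrhard's inequality* (Ehrhard 1983). For the standard normal law, the map $B\mapsto\Phi^{-1}(P(B))$ is concave under Minkowski convex combinations of convex sets.

**Lemma 1.** *Let $A$ be an open set satisfying (1), with $P(A)\le\beta$, and let $p(r)=P(r\Theta\in A)$. Then $p=0$ on $(0,r_0]$, and $\min\{p/p_0,1\}$ is nondecreasing on $(r_0,\infty)$.*

*Proof.* Define $\psi(r)\in[0,\pi]$ by $S(\psi(r))=p(r)$, and put $\omega(r)=\arccos(a/r)$. The set $A$ misses the ball of radius $a$, so $\psi(r)>0$ implies $r>a$. We first show that
$$\psi(r')\ge\min\{\pi,\ \psi(r)+\omega(r')-\omega(r)\}\qquad\text{whenever } r'>r\text{ and }\psi(r)>0. \tag{7}$$

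Let $r\theta\in A$, and let $\theta'$ make an angle $\Delta\le\omega(r')-\omega(r)$ with $\theta$. By continuity, some $b\in[0,a]$ satisfies
$$\arccos(b/r')-\arccos(b/r)=\Delta .$$
In a plane containing $\theta$ and $\theta'$, there is then a line at distance $b$ from the origin that, starting from its closest point $y$, passes through $r\theta$ and then $r'\theta'$. Since $|y|\le a$, condition (1) gives $r'\theta'\in A$. Spherical isoperimetry now yields (7).

Suppose that $\psi(r)>0$ for some $r\le r_0$. Then $\omega(r)\le\gamma$, and (7) gives $\psi>\psi_0$ on $(r_0,\infty)$. By (3), this contradicts $P(A)\le\beta$.

Next let $r_0<r<r'$, and put $\tilde\psi=\min\{\psi(r),\psi_0(r)\}$ and $\Delta=\psi_0(r')-\psi_0(r)$. We may assume $\tilde\psi>0$, in which case (7) gives $\psi(r')\ge\tilde\psi+\Delta$. The function $S$ is log-concave, being the c.d.f. of a log-concave density. Hence
$$\frac{p(r')}{p_0(r')}\ge\frac{S(\tilde\psi+\Delta)}{S(\psi_0(r)+\Delta)}\ge\frac{S(\tilde\psi)}{S(\psi_0(r))}=\min\Big\{\frac{p(r)}{p_0(r)},1\Big\}.\qquad\square$$

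Consequently,
$$\text{for every }c\in(0,1],\quad p-cp_0\text{ changes sign at most once, from negative to positive.} \tag{8}$$

**Proof of (5).** Apply the crossing rule to $pf/\beta$ and $p_0f/\beta$, using (8) with $c=1$. $\square$

**Proof of (6) in setting (b).** The set $A$ is nonempty and misses a ball about the origin, so homogeneity forces $v_\beta>0$. Let $\chi(y)$ be the derivative of $(y^\rho-1)^2$. Then
$$G_c(x)^2=v_\beta^2\int_1^\infty\chi(y)\,\mathbf 1\{x/y\in A\}\,dy .$$
Taking expectations and substituting $r=ys$, we obtain
$$E[w(R)G_c^2]=v_\beta^2\int_0^\infty p(s)f(s)J(s)\,\bar w(s)\,ds,\qquad
J(s)=\int_1^\infty y\chi(y)\frac{f(ys)}{f(s)}\,dy . \tag{9}$$
Here $\bar w(s)$ is the mean of $w$ under the density proportional to $r^\rho(r^\rho-s^\rho)^+f(r)$. The moment assumption makes $J$ finite.

Both $J$ and $\bar w$ are nonincreasing. For $J$, concavity of $y\mapsto\log f(e^y)$ makes $f(ys)/f(s)$ nonincreasing in $s$ when $y\ge1$. For $\bar w$, the ratio $(r^\rho-s'^\rho)^+/(r^\rho-s^\rho)$ is nondecreasing in $r>s$ when $s'>s$, so the crossing rule applies.

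Inequality (5), with $J$ in place of $w$, gives
$$c:=\frac{\int pfJ}{\int p_0fJ}\le1 .$$
By (8) with this $c$, the crossing rule applies to the densities $pfJ/\int pfJ$ and $p_0fJ/\int p_0fJ$. By (9), the integrals of $\bar w$ against these densities are the two sides of (6). $\square$

**Proof of (6) in setting (c).** By Ehrhard's inequality, $u\mapsto\Phi^{-1}(P(L\le u))$ is concave on $[v_\beta,\infty)$. It is finite, because a nonconstant convex function is unbounded above. It is also right-continuous, equals $z_\beta$ at $v_\beta$, and tends to infinity. Its inverse $v(z)$ is therefore convex and increasing on $[z_\beta,\infty)$, and $P(L>v(z))=\bar\Phi(z)$.

Let $W(z)=E[w(R)\mid X_1>z]$. For $z'>z$, apply Lemma 1 at level $\bar\Phi(z)$ and margin $z$ to the set $\{x_1>z'\}$. It shows that $P(r\Theta_1>z')/P(r\Theta_1>z)$ is nondecreasing in $r>z$. By the crossing rule, $W$ is nonincreasing.

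Inequality (5) at level $\bar\Phi(z)$ gives $E[w(R);L>v(z)]\le\bar\Phi(z)W(z)$. Moreover,
$$G_c^2=\int_{z_\beta}^\infty2(v(z)-v_\beta)v'(z)\,\mathbf 1\{L>v(z)\}\,dz .$$
The left side of (6) is thus at most the mean of $W$ under the density proportional to $(v(z)-v_\beta)v'(z)\bar\Phi(z)$. The right side equals its mean under the density proportional to $(z-z_\beta)\bar\Phi(z)$. The ratio of these densities is a multiple of
$$v'(z)\,\frac{v(z)-v_\beta}{z-z_\beta},$$
which is nondecreasing by convexity. The crossing rule proves (6) and completes the proof of Proposition 1. $\square$

**Conclusion.** The weight of $Q^*$ is $w(r)=E\sqrt{m(R)}/\sqrt{m(r)}$, which is nonincreasing. Proposition 1 gives $M_\lambda(Q^*,L)\le E[w(R)m(R)]=M_\lambda^*$ for all $L\in\mathcal L$.

Conversely, let $Q$ have an arbitrary weight $w(x)$, so that $E[1/w]\le1$. Every $\ell_u$ belongs to $\mathcal L$. Averaging over a uniform $u$ and applying Cauchy–Schwarz,
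$$\sup_L M_\lambda(Q,L)\ge E[w(X)m(R)]\ge\Big(E\sqrt{m(R)}\Big)^2 . \tag{10}$$
Equality in the last step requires $E[1/w]=1$ and $1/w\propto\sqrt m$ almost everywhere. These conditions force $Q=Q^*$. $\square$

## 7 PROOF OF THEOREM 2

Put $\tau=\alpha t$ and $N=\Omega(K)(\tau/2\pi)^{k/2}$. In this section, $R=g(X)$ and $\Theta=X/R\in\partial K$. These variables are independent, and $R^\alpha$ has the law of $\Gamma_{d/\alpha}$. All $o(1)$ terms are uniform over losses and over points of $\partial K$.

**Coordinates.** The Hessian of $g$, restricted to tangent spaces, is the second fundamental form divided by $x\cdot\nu(x)$. It is therefore a Riemannian metric on $\partial K$ of total volume $\Omega(K)$. Let $f_\Theta$ be the smooth positive density of $\Theta$ with respect to this volume.

Multiply the metric by $\tau$. Distances and gradients on $\partial K$ refer to the enlarged metric. Let $\mu$ be its volume measure divided by $(2\pi)^{k/2}$, so that $\mu(\partial K)=N$. With this normalization, a Euclidean ball of radius $y$ has measure $(y^2/2)^{k/2}/\Gamma(1+k/2)$.

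Define the *height* of the point $r\theta$ by
$$s(r,\theta)=\log\frac{\beta\,(\tau/2\pi)^{k/2}}{f_\Theta(\theta)\,P(R>r)} .$$
For small $\beta$, the law of $(s,\Theta)$ on the region $s>-\sqrt t$ is exactly $\beta e^{-s}\,ds\,\mu(d\theta)$. The gamma tail gives $-\log P(R>r)\sim r^\alpha$ and $\partial s/\partial\log r\sim\alpha r^\alpha$. Hence
$$\frac1\tau\frac{\partial s}{\partial\log r}\ge1-o(1)\ \text{ for }s>-\sqrt t,\qquad
\frac1\tau\frac{\partial s}{\partial\log r}=1+o(1)\ \text{ for }-\sqrt t<s\le2\sqrt t . \tag{11}$$

**Half-spaces.** Every open half-space of small enough probability has the form $H=\{x:\nabla g(\xi)\cdot x>b\}$, with $\xi\in\partial K$ and $b>0$. Here $\nabla g$ is the Euclidean gradient. Put $s_H=s(b,\xi)$ and $D(\theta)=1-\nabla g(\xi)\cdot\theta$. Then $H=\{s>\varphi_H(\theta)\}$, where
$$\varphi_H(\theta)=s\big(b/(1-D(\theta)),\theta\big),$$
interpreted as $\infty$ if $D(\theta)\ge1$.

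On $\partial K$, the function $D$ is nonnegative and vanishes only at $\xi$, where its Hessian is the original metric. Since $\log f_\Theta$ is bounded, we always have $\varphi_H\ge s_H-C$. Write $y=\mathrm{dist}(\theta,\xi)$. When $s_H$ is bounded, (11) gives $\varphi_H\ge s_H-C+y^2/C$ everywhere, and Taylor expansion gives
$$\varphi_H=s_H+\tfrac12y^2+o(1),\qquad|\nabla\varphi_H|=y+o(1)\qquad\text{for bounded }y. \tag{12}$$
By dominated convergence,
$$P(H)=\beta\int e^{-\varphi_H}d\mu=\beta e^{-s_H}(1+o(1)).$$
Since $P(H)$ decreases in $b$, it follows that $P(H)\le\beta$ implies $s_H\ge-o(1)$, and $P(H)=\beta$ implies $s_H=o(1)$.

The tail event of a quasi-convex loss is a union of half-spaces of probability at most $\beta$. Thus $A=\{s>\varphi(\theta)\}$, with $\varphi=\inf_H\varphi_H\ge-o(1)$ and $\int e^{-\varphi}d\mu=1$. Given $A$, the overshoot $Y=s-\varphi(\Theta)$ is standard exponential and independent of $\Theta$.

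**Excess losses.** Suppose also that $L$ is homogeneous of degree $\rho$. On $A$ we have $G_c=v_\beta[(R/r_A(\Theta))^\rho-1]$, where $r_A(\theta)$ is the radius at which the ray through $\theta$ enters $A$. By (11), the variable $\tau G_c/(\rho v_\beta)$ is at most $Ce^{Y/4}$. It equals $Y+o(1)$ when $Y$ is bounded and $\varphi\le\sqrt t$. Since $P(\varphi>\sqrt t\mid A)\le Ne^{-\sqrt t}\to0$,
$$E\Big[\big|(\tau G_c/(\rho v_\beta))^2-Y^2\big|\ \Big|\ A\Big]=o(1). \tag{13}$$

**Lower bound.** Draw $\xi$ from $\mu/N$ and take the loss $[(\nabla g(\xi)\cdot x)^+]^\rho$. Let $\pi(x)$ be the average over $\xi$ of $G(x)^2/EG^2$, for $G=G_v$ or $G_c$. By the preceding estimates, at bounded heights and distances $\beta G^2/EG^2$ tends to
$$\mathbf 1\{s>y^2/2\}\qquad\text{or}\qquad\tfrac12[(s-y^2/2)^+]^2,$$
respectively, away from $s=y^2/2$. Integrating over $\xi$ gives, for bounded $s\ge0$,
$$\beta N\,\pi\ge\frac{s^j}{\Gamma(1+j)}-o(1).$$
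As in (10), every $Q$ satisfies
$$\sup_LM(Q,L)\ge(E\sqrt\pi)^2\ge\beta N\Big(\frac{\Gamma(1+j/2)^2}{\Gamma(1+j)}-o(1)\Big).$$

**Upper bound.** Fix $\eta\in(0,1)$. We claim that every continuous nonincreasing $u:[-\eta/2,\infty)\to[0,\infty)$ satisfies
$$\limsup_{\beta\to0}\ \sup_L E[u(s)\mid A]\le E\,u(\Gamma_{1+k/2}). \tag{14}$$

We use the isoperimetric inequality of Bérard and Meyer (1982). On a compact Riemannian manifold, for each $\delta>0$, every set of sufficiently small volume has perimeter at least $1-\delta$ times that of a Euclidean ball of equal volume. Call the radius of that ball the *volume radius* of the set. By the coarea formula for the distance function, passing from a nonempty open set to its $\Delta$-neighbourhood increases the volume radius by at least $(1-\delta)\Delta$, provided the neighbourhood still has small volume. For $k=1$ this is immediate.

Fix $0<\delta<\eta/2$ and $0<B<\infty$, and let $V(s)=\mu\{\varphi<s\}$. Given $A$, the height has density $e^{-s}V(s)$. Also $V(B)\le e^B$. The sets $\{\varphi<s\}$ with $s\le B$ therefore have vanishing volume in the original metric, and the isoperimetric inequality applies to them.

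If $H\subset A$ and $\varphi_H\le B$ somewhere, then $-o(1)\le s_H\le B+C$. By (12), for small $\beta$,
$$|\nabla\varphi_H|^2<2(\varphi_H+\delta)\qquad\text{on }\{\varphi_H\le B\}.$$
Thus $\sqrt{2(\varphi_H+\delta)}$ has gradient of norm at most one there. For $-\delta<s<s'\le B$, it follows that $\{\varphi<s'\}$ contains the neighbourhood of $\{\varphi<s\}$ of radius $\sqrt{2(s'+\delta)}-\sqrt{2(s+\delta)}$. Hence, once the volume radius of $\{\varphi<s\}$ exceeds $(1-\delta)\sqrt{2(s+\delta)}$, it continues to do so up to $B$.

Set
$$V_1(s)=\frac{(1-\delta)^k(s+\delta)^{k/2}}{\Gamma(1+k/2)}\,\mathbf 1\{-\delta<s\le B\}.$$
We have shown that $V-V_1$ is nonpositive to the left of some $s_*\in[-\delta,B]$ and nonnegative to its right. Therefore
$$\int u\,(V-V_1)e^{-s}ds\le u(s_*)\int(V-V_1)e^{-s}ds\le u(-\eta/2)\,\Big|1-\int V_1e^{-s}ds\Big| .$$
Let $\beta\to0$, and then let $\delta\to0$ and $B\to\infty$. This proves (14).

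Finally, let $Q$ draw $\Theta$ from $\mu/N$ and, independently, $s+\eta$ from the law of $\Gamma_{1+j/2}$. Its weight on $A$ is
$$w=\beta Ne^\eta\,\Gamma(1+j/2)\,(s+\eta)^{-j/2},$$
which is $O(\beta N)$ there. For VaR, apply (14) with $u(s)=(s+\eta)^{-j/2}$.

For CVaR, (13) gives $M_c=E[wY^2/2\mid A]+o(\beta N)$. Weighting the standard exponential variable $Y$ by $Y^2/2$ has the same effect as adding an independent $\Gamma_2$ to it. We therefore apply (14) with $u(s)=E(s+\Gamma_2+\eta)^{-j/2}$.

In both cases,
$$\limsup_{\beta\to0}\ \sup_L\frac{M(Q,L)}{\beta N}\le e^\eta\,\Gamma(1+j/2)\,E(\Gamma_{1+j}+\eta)^{-j/2}\le e^\eta\,\frac{\Gamma(1+j/2)^2}{\Gamma(1+j)} .$$
Letting $\eta\to0$ matches the lower bound. $\square$
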